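\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\tF}{t_{\mathrm F}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}

\title{A Single-Kernel Proof of Finite-Time Stabilization for First-Order Hyperbolic PIDEs with Input and State Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhong and Qi stabilized a scalar first-order hyperbolic partial integro-differential equation (PIDE) with a Volterra integral term, a constant input delay $D_1$ and a constant recycle delay $D_2$. Their feedback is defined by four coupled kernel equations. We give a short, self-contained proof of their theorem for the same feedback. When the input line, the plant and the recycle line are laid end to end, they form one delay-free PIDE on an interval of length $1+D_1+D_2$. The four kernels are then blocks of a single Volterra kernel, which is constructed by one series for all delays. The closed loop is similar to a shift semigroup, so it is exponentially stable in $L^2$ and vanishes from time $1+D_1+D_2$ on. The coefficients need only be bounded and measurable.
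\end{abstract}

\section{Introduction}

Transport processes with recirculation, such as tubular reactors with a recycle loop, are modeled by first-order hyperbolic partial integro-differential equations (PIDEs) \cite{QDK}. The travel time in the feed line delays the input, and the travel time in the recycle line delays the state.

The delay-free PIDE with continuous coefficients was stabilized in finite time by Krstic and Smyshlyaev \cite{KS}, using one Volterra transformation. Coron, Hu and Olive \cite{CHO} treated Fredholm integral terms in a semigroup framework. An input delay is compensated in \cite{SW}, and state and measurement delays in \cite{QDK}.

Zhong and Qi \cite{ZQ} treated input and state delays together, and their theorem is the subject of this paper. They use two transformations with Volterra and Fredholm parts, and four kernels. Two of the kernels are taken from \cite{QDK}. The other two are constructed by dividing the domain into triangles, whose number grows with the input delay, and by distinguishing which delay is longer. When the input delay is the longer one, an infinite family of energy estimates is also needed. Later work on related PIDE--ODE and PDE--ODE systems \cite{CXL,ZQ2} also uses a separate transformation for each delay line. In \cite{CXL}, endpoint restrictions on the coefficients are removed by locating the jumps of the kernels and checking that their contributions cancel.

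We show that the problem of \cite{ZQ} needs none of these constructions. After rescaling, the two delay lines carry the state at the same speed as the plant, so the three can be joined into one interval. The delayed state becomes the value at the outlet of that interval, and the system takes the delay-free form of \cite{KS}. Its coefficients are discontinuous, so we prove the required facts about that form directly.

The contributions are the following.
\begin{enumerate}
\item We identify the four kernel equations of \cite{ZQ} with the restrictions of one equation on one triangle. This gives a proof of the main theorem of \cite{ZQ}, for the same controller, with one transformation, one series and no case distinction.
\item The proof covers all $L^2$ initial data and all bounded measurable coefficients. Under the hypotheses of \cite{ZQ}, it also shows that the kernels are continuous for all delays, whereas \cite{ZQ} obtains only $L^2$ kernels when the input delay is the longer one.
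\end{enumerate}

The theorem and the controller are due to \cite{ZQ}. The Volterra transformation, its kernel equation and the factorial estimate used below are those of \cite{KS}, and the formulation through generators follows \cite{CHO}. Writing a delay as a transport equation is standard \cite{KS}, and the delay line is placed on an interval adjacent to the plant in \cite{WK}, for example. We also recall a related reduction of actuator and sensor delays for $2\times2$ systems by Anfinsen and Aamo \cite{AA}. The proof relies on none of these papers. Besides integration theory, it uses only elementary facts about semigroups \cite{EN} and compact operators \cite{Br}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:design} gives the transformation and the theorem. The kernel is constructed in Section~\ref{sec:kernel}, and stability is proved in Section~\ref{sec:stab}. Section~\ref{sec:example} gives an example in closed form, and Section~\ref{sec:concl} concludes.

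\emph{Notation}: $\|\cdot\|$ is the $L^2$ norm on the interval in question, or the corresponding operator norm. Functions in $H^1$ are identified with their continuous representatives. We write $\cD_1=\{(x,y):0\le x\le y\le1\}$ and $\cD_2=[0,1]^2$.

\section{Problem statement}\label{sec:problem}

Let $D_1,D_2>0$ be known constants. The plant is
\[
u_t(x,t)=-u_x(x,t)+c(x)u(1,t-D_2)+\int_x^1f(x,y)u(y,t)\,dy,\qquad u(0,t)=U(t-D_1),
\]
for $0<x<1$ and $t>0$, where $U$ is the control.

\begin{assum}\label{ass}
The functions $c:[0,1]\to\mathbb R$ and $f:\cD_1\to\mathbb R$ are bounded and Borel measurable.
\end{assum}

This includes the setting of \cite{ZQ}, where $c$ and $f$ are continuous and $c(0)=c(1)=0$.

For $0\le s\le1$, store the two histories in
\begin{equation}\label{hist}
v(s,t)=U(t-D_1(1-s)),\qquad p(s,t)=u(1,t-D_2(1-s)).
\end{equation}
The plant becomes
\begin{equation}\label{sys}
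\begin{aligned}
u_t&=-u_x+c(x)p(0,t)+\int_x^1f(x,y)u(y,t)\,dy, & u(0,t)&=v(0,t),\\
D_1v_t&=v_s, & v(1,t)&=U(t),\\
D_2p_t&=p_s, & p(1,t)&=u(1,t),
\end{aligned}
\end{equation}
with initial data $(u_0,v_0,p_0)\in L^2(0,1)^3$. The goal is to drive
\[
V(t)=\|u(\cdot,t)\|^2+\|v(\cdot,t)\|^2+\|p(\cdot,t)\|^2
\]
to zero by state feedback.

\section{Backstepping control design}\label{sec:design}

\subsection{Backstepping transformation}

Put $a=-D_1$, $b=1+D_2$ and $\tF=b-a=1+D_1+D_2$. Join the three states into
\begin{equation}\label{q}
q(x,t)=\begin{cases}
v(-x/D_1,t), & a<x<0,\\
u(x,t), & 0<x<1,\\
p((b-x)/D_2,t), & 1<x<b.
\end{cases}
\end{equation}
This is an isomorphism from $L^2(0,1)^3$ onto $L^2(a,b)$, with
\begin{equation}\label{norm}
\|q\|^2=D_1\|v\|^2+\|u\|^2+D_2\|p\|^2.
\end{equation}
Moreover, $q\in H^1(a,b)$ exactly when $u,v,p\in H^1(0,1)$, $u(0)=v(0)$ and $p(1)=u(1)$. In that case $q(a)=v(1)$ and $q(b)=p(0)$.

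From now on, $c$ and $f$ are extended by zero outside $[0,1]$ and $\cD_1$. Then \eqref{sys} reads
\begin{equation}\label{qsys}
q_t=-q_x+\cN q,\qquad q(a,t)=U(t),\qquad
(\cN q)(x):=c(x)q(b)+\int_x^bf(x,y)q(y)\,dy.
\end{equation}
This system has no delay. We apply to it the transformation
\begin{equation}\label{T}
w=Tq:=q-\cL q,\qquad (\cL q)(x):=\int_x^bk(x,y)q(y)\,dy,
\end{equation}
where $k$ is defined on the triangle $\cD=\{(x,y):a\le x\le y\le b\}$ and solves
\begin{subequations}\label{k}
\begin{align}
(\partial_x+\partial_y)k(x,y)&=f(x,y)-\int_x^yk(x,\theta)f(\theta,y)\,d\theta,\label{ka}\\
k(x,b)&=\int_x^bk(x,\theta)c(\theta)\,d\theta-c(x).\label{kb}
\end{align}
\end{subequations}
The characteristics of \eqref{ka} are the \emph{diagonals} $y-x=\mathrm{const}$. The target system is
\begin{equation}\label{target}
w_t=-w_x,\qquad w(a,t)=0.
\end{equation}

\subsection{Main result}

The controller of \cite{ZQ} is expressed through a kernel $K$ on $\cD_1$ and kernels $F,J,G$ on $\cD_2$ that satisfy
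\begin{subequations}\label{four}
\begin{gather}
K_x+K_y=f(x,y)-\int_x^yK(x,\theta)f(\theta,y)\,d\theta,\qquad D_2F_x=F_y,\label{4a}\\
J_s=D_1J_y+D_1\int_0^yJ(s,\theta)f(\theta,y)\,d\theta,\qquad D_2G_s=-D_1G_y,\label{4b}\\
F(x,0)=D_2\int_x^1K(x,y)c(y)\,dy-D_2c(x),\qquad G(s,0)=D_2\int_0^1J(s,y)c(y)\,dy,\label{4c}\\
D_2K(x,1)=F(x,1),\qquad D_2J(s,1)=G(s,1),\label{4d}\\
J(0,y)=K(0,y),\qquad G(0,y)=F(0,y),\label{4e}\\
F(1,y)=0.\label{4f}
\end{gather}
\end{subequations}
It is
\begin{equation}\label{U}
U(t)=\int_0^1J(1,y)u(y,t)\,dy+\int_0^1G(1,s)p(s,t)\,ds+D_1\int_0^1J(1-s,0)v(s,t)\,ds.
\end{equation}
Substituting \eqref{hist} gives the form with past values in \cite[Eq.~(19)]{ZQ}.

Kernel equations are understood along characteristics. A solution consists of measurable functions that, on almost every characteristic segment, are absolutely continuous and satisfy the equation and the boundary conditions. The kernels that occur under integral signs must be integrable. These are $K$ and $J$ in \eqref{four}, and the restriction of $k$ to the strip $0\le y\le1$ in \eqref{k}. Solutions that agree on almost every characteristic are identified. This class contains the continuous and $L^2$ solutions considered in \cite{ZQ}. The edges of the domains on which the gains in \eqref{U} are evaluated are transversal to the characteristics, so these gains are defined almost everywhere.

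Call $(u,v,p)\in H^1(0,1)^3$ \emph{compatible} if it satisfies the three boundary conditions in \eqref{sys}, with $U$ given by \eqref{U}. The closed-loop operator on $L^2(0,1)^3$ is defined on compatible triples by the differential equations in \eqref{sys}. We will show that it generates a $C_0$-semigroup. As usual, solutions are the orbits of this semigroup, and they are classical for compatible data.

\begin{thm}[{cf.\ \cite[Theorem 1]{ZQ}}]\label{main}
Let Assumption~\ref{ass} hold and let $D_1,D_2>0$. Then \eqref{four} has a unique solution, and this solution is bounded. For every $(u_0,v_0,p_0)\in L^2(0,1)^3$, the closed loop \eqref{sys}, \eqref{U} has a unique solution. For every $\sigma>0$ there is $C>0$, independent of the initial data, such that
\[
V(t)\le C\mathrm e^{-\sigma t}V(0)\qquad\text{for all }t\ge0.
\]
Moreover, $V(t)=0$ for all $t\ge\tF=1+D_1+D_2$.
\end{thm}

\section{Well-posedness of the kernel equations}\label{sec:kernel}

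The lines $x=0$, $x=1$, $y=0$ and $y=1$ cut $\cD$ into six blocks. Given $K,F,J,G$, define $k(x,y)$ on them by the table
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.7}
\begin{array}{c|ccc}
 & a\le y\le0 & 0\le y\le1 & 1\le y\le b\\ \hline
a\le x\le0 & J\bigl(\frac{y-x}{D_1},0\bigr) & J\bigl(-\frac{x}{D_1},y\bigr) & \frac1{D_2}G\bigl(-\frac{x}{D_1},\frac{b-y}{D_2}\bigr)\\
0\le x\le1 & & K(x,y) & \frac1{D_2}F\bigl(x,\frac{b-y}{D_2}\bigr)\\
1\le x\le b & & & 0
\end{array}
\end{equation}

\begin{lem}\label{glue}
Table \eqref{table} is a bijection between the solutions of \eqref{four} and those of \eqref{k}. It turns the controller \eqref{U} into
\begin{equation}\label{Uq}
U(t)=\int_a^bk(a,y)q(y,t)\,dy.
\end{equation}
\end{lem}

\begin{proof}
The right-hand side of \eqref{ka} vanishes for $y<0$ and for $y>1$, and that of \eqref{kb} vanishes for $x>1$. On the two corner blocks, \eqref{k} therefore says that $k(x,y)=k(x-y,0)$ for $y<0$ and that $k=0$ for $x>1$. Hence every solution of \eqref{k} has the form \eqref{table}, with $K,F,J,G$ read off from the other four blocks.

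Now let $k$ have the form \eqref{table}. By the chain rule, \eqref{ka} on those four blocks is \eqref{4a}--\eqref{4b}. Condition \eqref{kb} for $0<x<1$ and for $x<0$ is \eqref{4c}. It remains to express that $k$ has no jump where a diagonal passes from one block to the next. Across $y=0$ this holds by construction. Across $y=1$ it is \eqref{4d}, across $x=0$ it is \eqref{4e}, and across $x=1$ it is \eqref{4f}. This proves the bijection.

Finally, inserting \eqref{q} and the first row of \eqref{table} into \eqref{Uq} gives \eqref{U}.
\end{proof}

\begin{prop}\label{exist}
Let $\bar c=\sup|c|$, $\bar f=\sup|f|$ and $M=\bar c+\bar f$. Problem \eqref{k} has a unique solution. It has a Borel representative that solves \eqref{k} on every diagonal and satisfies $|k(x,y)|\le M\mathrm e^{M(y-x)}$.
\end{prop}

\begin{proof}
Integrate \eqref{ka} along the diagonal from $(x,y)$ to $(z,b)$, where $z=x+b-y$, and use \eqref{kb}. This shows that \eqref{k} is equivalent to $k=k_0+\Phi k$, where
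\begin{align*}
k_0(x,y)&=-c(z)-\int_0^{b-y}f(x+r,y+r)\,dr,\\
(\Phi h)(x,y)&=\int_z^bh(z,\theta)c(\theta)\,d\theta+\int_0^{b-y}\!\!\int_{x+r}^{y+r}h(x+r,\theta)f(\theta,y+r)\,d\theta\,dr.
\end{align*}
Both $\theta$-intervals have length $y-x$, and only those $r$ with $y+r\in[0,1]$ contribute. Hence $|k_0|\le M$. For the same reasons, if $m\in L^1(0,\tF)$ and $|h(x,y)|\le m(y-x)$ on almost every diagonal, then
\begin{equation}\label{key}
|(\Phi h)(x,y)|\le M\int_0^{y-x}m(\tau)\,d\tau\qquad\text{on }\cD.
\end{equation}

\emph{Existence.} By \eqref{key} and induction, $|\Phi^nk_0|\le M^{n+1}(y-x)^n/n!$. The series $k=\sum_{n\ge0}\Phi^nk_0$ therefore converges uniformly. Its sum is Borel, satisfies $k=k_0+\Phi k$ at every point, and obeys the stated bound.

\emph{Uniqueness.} Let $h$ be the difference of two solutions, so that $h=\Phi h$ on almost every diagonal. The function $\eta(x)=\int_{[x,b]\cap[0,1]}|h(x,\theta)|\,d\theta$ is integrable on $(a,b)$. The formula for $\Phi$ gives $|h(x,y)|\le m(y-x)$ with the integrable function $m(\tau)=\bar c\,\eta(b-\tau)+\bar f\,\|\eta\|_{L^1}$. Iterating \eqref{key}, we get, on almost every diagonal,
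\[
|h|=|\Phi^{n+1}h|\le M\|m\|_{L^1}\frac{(M\tF)^n}{n!}\longrightarrow0.\qedhere
\]
\end{proof}

\begin{rem}
Suppose, as in \cite{ZQ}, that $c$ and $f$ are continuous and $c(0)=c(1)=0$. Then the extension of $c$ is continuous, and the extension of $f$ is continuous on $\cD$ away from the lines $x=0$ and $y=1$. Each diagonal meets each of these lines at most once. By dominated convergence, $k_0$ is continuous and $\Phi$ preserves continuity. Thus $k$ is continuous, and so are $K,F,J,G$, for all $D_1,D_2>0$.
\end{rem}

\section{Stability analysis}\label{sec:stab}

In this section $k$ is the bounded representative from Proposition~\ref{exist}, and $\bar k=\sup|k|$.

\subsection{Stability of the target system}

The target system \eqref{target} is governed by the operator $\cA_0w=-w'$ with domain $\{w\in H^1(a,b):w(a)=0\}$. This operator generates the right shift on $L^2(a,b)$:
\[
(S(t)w)(x)=\begin{cases}w(x-t),&x>a+t,\\0,&x\le a+t.\end{cases}
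\]
In particular, $\|S(t)\|\le1$ for all $t\ge 0$, and $S(t)=0$ for $t\ge\tF$.

The next lemma shows that $T$ maps \eqref{qsys} to the target equation. Its proof differentiates $k$ only along diagonals, so jumps of $k$ between diagonals play no role.

\begin{lem}\label{inter}
For $q\in H^1(a,b)$ and every $x\in[a,b]$,
\begin{equation}\label{id}
\int_x^bk(x,y)q(y)\,dy=-\int_x^b\bigl(\cL q'+T\cN q\bigr)(z)\,dz.
\end{equation}
Consequently $Tq\in H^1(a,b)$, and
\begin{equation}\label{comm}
-(Tq)'=T(-q'+\cN q),\qquad (Tq)(a)=q(a)-\int_a^bk(a,y)q(y)\,dy.
\end{equation}
\end{lem}

\begin{proof}
Let $R(x,y)$ be the right-hand side of \eqref{ka}. The product $k(x,y)q(y)$ is absolutely continuous on each diagonal, so
\[
k(x,y)q(y)=k(x+b-y,b)q(b)-\int_0^{b-y}\bigl[R(x+r,y+r)q(y+r)+k(x+r,y+r)q'(y+r)\bigr]dr.
\]
Integrate over $y\in(x,b)$. Substitute $z=x+b-y$ in the first term. In the second, substitute $(z,\xi)=(x+r,y+r)$, which ranges over $x<z<\xi<b$. The result is
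\[
\int_x^bk(x,y)q(y)\,dy=\int_x^b\Bigl[k(z,b)q(b)-\int_z^bR(z,\xi)q(\xi)\,d\xi-(\cL q')(z)\Bigr]dz.
\]
By \eqref{kb}, $k(z,b)=-(Tc)(z)$. By the definition of $R$ and Fubini's theorem,
\[
\int_z^bR(z,\xi)q(\xi)\,d\xi=(Tg)(z),\qquad\text{where } g(x)=\int_x^bf(x,\xi)q(\xi)\,d\xi.
\]
Since $\cN q=q(b)c+g$, this proves \eqref{id}. Differentiating \eqref{id} and evaluating it at $x=a$ give \eqref{comm}.
\end{proof}

\subsection{Inverse transformation and norm equivalence}

\begin{lem}\label{inv}
The operator $T$ is invertible on $L^2(a,b)$, with $\|T^{\pm1}\|\le\mathrm e^{\bar k\tF}$. It maps $H^1(a,b)$ onto itself.
\end{lem}

\begin{proof}
For $n\ge1$, the kernel of $\cL^n$ is bounded by $\bar k^n(y-x)^{n-1}/(n-1)!$. Young's convolution inequality gives $\|\cL^n\|\le(\bar k\tF)^n/n!$. The first claim follows, with $T^{-1}=\sum_{n\ge0}\cL^n$.

An integral operator with bounded kernel is Hilbert--Schmidt on $L^2(a,b)$, hence compact. Thus $\cL$ is compact on $L^2$, and $\cN:H^1\to L^2$ is compact because it differs from such an operator by one of rank at most one. By \eqref{id}, $(\cL q)'=\cL q'+T\cN q$, so $\cL$ is compact on $H^1$. The Fredholm alternative \cite[Theorem 6.6]{Br} states that the identity minus a compact operator is surjective if it is injective. Since $T=I-\cL$ is injective, it maps $H^1$ onto $H^1$.
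\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The statement about the kernels follows from Lemma~\ref{glue} and Proposition~\ref{exist}. By \eqref{qsys} and \eqref{Uq}, the closed-loop operator in the variable $q$ is
\[
\cA q=-q'+\cN q,\qquad \operatorname{dom}\cA=\Bigl\{q\in H^1(a,b):q(a)=\int_a^bk(a,y)q(y)\,dy\Bigr\}.
\]
By Lemmas~\ref{inter} and~\ref{inv}, $q\in\operatorname{dom}\cA$ if and only if $Tq\in\operatorname{dom}\cA_0$, and then $T\cA q=\cA_0Tq$. Hence $\cA=T^{-1}\cA_0T$ generates the semigroup $T^{-1}S(t)T$. The unique solution of the closed loop is therefore
\[
q(\cdot,t)=T^{-1}S(t)T\,q(\cdot,0).
\]
It vanishes for $t\ge\tF$, and $\|q(\cdot,t)\|^2\le\mathrm e^{4\bar k\tF}\|q(\cdot,0)\|^2$ for $t<\tF$. By \eqref{norm}, the estimate for $V$ holds with
\[
C=\frac{\max\{1,D_1,D_2\}}{\min\{1,D_1,D_2\}}\,\mathrm e^{(4\bar k+\sigma)\tF}.\qedhere
\]
\end{proof}

\section{Example}\label{sec:example}

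Simulations of the controller \eqref{U} are reported in \cite{ZQ}. Here is a case that can be checked by hand. Let $f=0$ and $D_2\ge D_1+1$. For $z\ge a$ and $\theta<1$ we have $z+b-\theta>1$, so $\Phi k_0=0$. Hence $k(x,y)=-c(x+b-y)$, and \eqref{Uq} becomes
\[
U(t)=-\int_0^1c(x)\,u(1,t+D_1-D_2+x)\,dx.
\]
Integrating the plant along a characteristic gives, for $t\ge0$,
\[
u(1,t+D_1+1)=U(t)+\int_0^1c(x)\,u(1,t+D_1-D_2+x)\,dx=0.
\]
The outlet value thus vanishes from time $1+D_1$ on, and the recycle line is empty $D_2$ time units later, as Theorem~\ref{main} asserts.

\section{Conclusion}\label{sec:concl}

The PIDE with constant input and recycle delays is a delay-free PIDE on a longer interval, and the controller of \cite{ZQ} is the backstepping controller of \cite{KS} on that interval. One Volterra transformation gives well-posedness, exponential stability and finite-time convergence for all delays and all bounded measurable coefficients. The settling time $1+D_1+D_2$ is the length of the interval. Uncertain and time-varying delays are not covered by this argument.

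\end{document}
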